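# The Optimal Exponential Age of Information in Erasure Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates of $K$ packets over a memoryless erasure channel with instantaneous error-free feedback. A fresh update is available at every channel use. We study the penalty $e^{\theta\Delta}$, which controls the tail of the age of information $\Delta$. For independent uniform updates that must be recovered without error, we determine the exact exponential growth rate in $K$ of the minimum average penalty over all causal feedback codes. The result holds for every fixed erasure probability $0<\epsilon<1$ and every fixed $0<\theta<\ln(1/\epsilon)$, which is the whole range where the penalty can be finite. The rate is an explicit series, generated by alternating between the focusing bound and the sphere-packing bound of the channel. It is attained by an uncoded policy that considers dropping an update only at $O(\log\log K)$ fixed values of the monitor's age. Dropping rules that look only at the current update cannot improve on the growth rate of never dropping. That rate is always strictly suboptimal, by a factor that tends to $2$ as $\theta\to\ln(1/\epsilon)$.

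## I. Introduction

In remote control and safety monitoring, a rare period of very stale information can matter more than the typical staleness. The age of information (AoI) $\Delta$, introduced in [1], is the time since the generation of the freshest update known to the monitor. A standard way to weigh large ages is the penalty $e^{\theta\Delta}$. Its mean gives a tail guarantee through Markov's inequality. It also arises in remote estimation [2]: for a scalar linear plant with gain $g>1$, the mean squared error of a prediction from a sample of age $\Delta$ is proportional to $g^{2\Delta}-1$.

Work on multi-packet updates over erasure channels has concentrated on the mean age. In [3], a fixed-length code is compared with the policy that transmits every update to completion. In [4], age minimization without feedback is posed as a zero-error coding problem. With feedback, Feng and Yang [5] treat the choice between continuing and dropping an update as a Markov decision process, and prove a threshold structure for the average AoI. Our starting point is the paper of Javani, Zorgui and Wang [6]. They give each packet a tolerance for erasures, bound the resulting average AoI, and study the best tolerances for the peak AoI. They observe numerically that never dropping is close to optimal for the average AoI.

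Large ages have been studied in other models. Violation probabilities are computed in [7] for prescribed queueing disciplines, and an optimal tail exponent for one-packet updates is found in [8]. A risk-aware age metric is proposed in [9], and open-loop schedules under an exponential cost are treated in [10]. Dropping based on the monitor's age appears in [5] and [11], and optimal preemption is studied in [12], [13]. To our knowledge, the optimal exponential penalty for long updates was not known even to first order in the exponent, either among dropping policies or among general codes.

We keep the channel and source timing of [6], and allow every causal code. The source may drop, resume or interleave updates, or mix them nonlinearly. Updates are independent and uniform, and an update counts only when the monitor knows it with certainty. How small can the exponential penalty be, and when should an update be abandoned?

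Put $q=1-\epsilon$ and
$$
\Lambda(\lambda)=\ln\frac{qe^{\lambda}}{1-\epsilon e^{\lambda}},\qquad
I(r)=r\ln\frac rq+(1-r)\ln\frac{1-r}{\epsilon}.
$$
Starting from $\theta_0=\theta\in(0,\ln(1/\epsilon))$, define
$$
a_{k+1}=\frac{\Lambda(\theta_k)}{\theta_k},\qquad \theta_{k+1}=I(1/a_{k+1}),\qquad k\ge0. \tag{1}
$$
Our main result, Theorem 4, is that for fixed $\epsilon$ and $\theta$ the minimum average penalty is $\exp(K\Psi(\theta)+o(K))$, where
$$
\boxed{\ \Psi(\theta)=2\Lambda(\theta)-\sum_{k\ge1}\theta_k\,(a_k-a_{k+1}).\ } \tag{2}
$$
A simple policy attains this exponent. When the monitor's age reaches $\lceil a_kK\rceil$, it drops the current update if that update has used more than $a_k$ slots per received packet. In contrast, the best exponent among the tolerance policies of [6] is $2\Lambda(\theta)$, which is that of never dropping.

Both maps in (1) are classical. By Sahai's theorem [14, Thm. 3.3], $\lambda/\Lambda(\lambda)$ is the largest rate at which the erasure channel with feedback has fixed-delay error exponent $\lambda$. This is the focusing bound. The function $I$ is the sphere-packing exponent. Our converse uses two standard tools, information densities [15] and the change of channel behind the sphere-packing bound [16]. The new step is a test channel whose speed depends on which updates the code is serving.

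Section II gives the model and two lemmas. Section III analyzes dropping policies. Section IV proves the matching lower bound for all codes and derives tail guarantees. Section V concludes.

**Notation.** We write $[m]=\{1,\dots,m\}$, $Y^t=(Y_1,\dots,Y_t)$ and $W_{<s}=(W_0,\dots,W_{s-1})$.

## II. System Model and Preliminaries

At each time $s=0,1,\dots$ the source generates an update $W_s$. It consists of $K$ packets from a finite alphabet of size $Q\ge2$. The updates are independent and uniform. In slot $t$, which ends at time $t$, the source sends one packet
$$
X_t=f_t(W_{<t},Y^{t-1},\omega).
$$
Here $\omega$ is randomness shared with the monitor. The output $Y_t$ equals $X_t$ if $Z_t=1$ and is an erasure symbol if $Z_t=0$. The $Z_t$ are i.i.d. with $\Pr(Z_t=1)=q=1-\epsilon\in(0,1)$. The updates, the $Z_t$ and $\omega$ are independent. A *code* is any sequence $(f_t)$.

Update $s$ is *known* at time $t$ if the realized value of $(Y^t,\omega)$ determines $W_s$. Let $u(t)$ be the largest such $s$, with $u(t)=-1$ if there is none. The age is $\Delta(t)=t-u(t)$. The *exponential AoI* of a code is
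$$
J=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\,e^{\theta\Delta(t)},
$$
and $J_K^*$ is its infimum over all codes. None of our bounds depends on $Q$.

A run of erasures shows that $\Pr(\Delta(t)\ge j)\ge\epsilon^j$ for $j\le t$. Hence $J=\infty$ for every code if $\theta\ge\ln(1/\epsilon)$. From now on we assume $0<\theta<\ln(1/\epsilon)$.

A *dropping policy* is an uncoded scheme made of consecutive *attempts*. An attempt that starts at time $s$ sends the packets of $W_s$ in order and repeats each until it is received. It ends with a *delivery* at the $K$-th reception, or earlier with a *drop*. Every attempt lasts at least one slot, and the next one starts immediately. Decisions depend only on past erasures and on $\omega$, so the monitor can follow them.

The function $\Lambda$ is the log moment generating function of the geometric time between receptions. Its Legendre transform is
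$$
\Lambda^*(a)=\sup_\lambda\{\lambda a-\Lambda(\lambda)\}=a\,I(1/a),\qquad a>1.
$$
Alongside (1), put
$$
b_k=\Lambda'(\theta_k),\qquad \gamma_k=\theta_k(a_k-a_{k+1}),\qquad \Gamma_m=\sum_{k=1}^m\gamma_k,\qquad \Gamma=\sum_{k\ge1}\gamma_k .
$$
Thus $\Psi(\theta)=2\Lambda(\theta)-\Gamma$.

**Lemma 1.** *The sequences $\theta_k$ and $a_k$ decrease strictly, to $0$ and $1/q$ respectively. Moreover,*
$$
\begin{aligned}
a_{k+1}&<b_k, & \Lambda^*(b_k)&=\theta_k(b_k-a_{k+1}) && (k\ge0),\\
b_k&<a_k, & \Lambda^*(a_k)&=\theta_ka_k && (k\ge1).
\end{aligned} \tag{3}
$$
*As $\theta_k\to0$,*
$$
a_{k+1}-\frac1q\sim\frac{\epsilon\,\theta_k}{2q^2},\qquad \theta_{k+1}\sim\frac{\epsilon\,\theta_k^2}{8q}. \tag{4}
$$

*Proof.* The function $\Lambda$ is strictly convex, with $\Lambda(0)=0$ and $\Lambda'(0)=1/q$. Hence $1/q<a_{k+1}<b_k$. The identities in (3) follow from (1) and from $\Lambda^*(b_k)=\theta_kb_k-\Lambda(\theta_k)$.

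The map $a\mapsto I(1/a)$ increases strictly from $0$ on $[1/q,\infty)$. Therefore
$$
0<\theta_{k+1}<I(1/b_k)=\theta_k(1-a_{k+1}/b_k)<\theta_k .
$$
For $k\ge1$ we have $\theta_k=I(1/a_k)$, so this also gives $b_k<a_k$.

The map $\theta_k\mapsto\theta_{k+1}$ is continuous and has no fixed point in $(0,\theta]$. Thus $\theta_k\to0$ and $a_k\to1/q$. Finally, (4) follows by Taylor expansion from $\Lambda''(0)=\epsilon/q^2$ and $I''(q)=1/(q\epsilon)$. ∎

**Lemma 2.** *Let $N(\eta)$ be the number of receptions in the first $\eta$ slots, and let $S$ be the slot of the $K$-th reception. For every $k\ge1$ the following hold.*

*(a) $\mathbb E\,e^{\theta_{k-1}(S-a_kK)}=1$. More generally, for $j<K$,*
$$
\mathbb E\big[e^{\theta_{k-1}(S-a_kK)}\mid N(\eta)=j\big]=e^{\theta_{k-1}(\eta-a_kj)}.
$$

*(b) $\Pr(S\ge a_kK)\le e^{-K\theta_ka_k}$.*

*(c) $\mathbb E\min\{1,e^{\theta_{k-1}(\eta-a_kN(\eta))}\}\le e^{-\theta_k\eta}$. In particular, $\Pr(\eta>a_kN(\eta))\le e^{-\theta_k\eta}$.*

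*Proof.* Given $N(\eta)=j<K$, the variable $S-\eta$ is a sum of $K-j$ independent geometric variables. Since $\Lambda(\theta_{k-1})=\theta_{k-1}a_k$, part (a) follows. Part (b) is the Chernoff bound together with (3).

For (c), let $\varphi(\beta)=\mathbb E\,e^{\beta(1-a_kZ_1)}$. This function is convex, and $\varphi(0)=\varphi(\theta_{k-1})=1$. Its global minimum, which equals $e^{-I(1/a_k)}=e^{-\theta_k}$, is therefore attained at some $\beta\in[0,\theta_{k-1}]$. For this $\beta$ we have $\min\{1,e^{\theta_{k-1}y}\}\le e^{\beta y}$ for all real $y$. So the expectation in (c) is at most $\varphi(\beta)^\eta$. ∎

## III. Exponential AoI of Dropping Policies

We first bound the policies that ignore the monitor's age. We then show how to use that age.

### A. AoI with Age-Blind Policies

Call a dropping policy *age-blind* if every attempt is ended by the same stopping rule, applied to the erasures of that attempt alone. The rule may be randomized, independently between attempts. This class contains never dropping and every tolerance vector $[c_1,\dots,c_K]$ of [6].

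**Theorem 1.** *Every age-blind policy satisfies*
$$
J\ \ge\ \frac{e^{(K-1)\Lambda(\theta)}\big(e^{K\Lambda(\theta)}-1\big)}{a_1K}.
$$

*Proof.* Write $\Lambda=\Lambda(\theta)$. Let $\tau\le S$ be the duration of an attempt, and let $F$ be the event that it ends in a delivery. If $\Pr(F)=0$ then $J=\infty$, so assume $\Pr(F)>0$.

Let $L$ be the time between two consecutive deliveries, and let $S'$ be the age just after the first of them. These variables are independent, and $\mathbb EL<\infty$. The penalty accumulated in between is $e^{\theta S'}(e^{\theta L}-1)/(e^\theta-1)$. The strong law of large numbers and Fatou's lemma give
$$
J\ge\frac{\mathbb Ee^{\theta S'}\,(\mathbb Ee^{\theta L}-1)}{(e^\theta-1)\,\mathbb EL}. \tag{5}
$$
Put $\mu_1=\mathbb E[e^{\theta\tau};F]$ and $\mu_0=\mathbb E[e^{\theta\tau};F^c]$. Then $\mathbb Ee^{\theta S'}\ge\mu_1$ and $\mathbb Ee^{\theta L}=\mu_1\sum_{i\ge0}\mu_0^i$. We may assume $\mu_0<1$, since otherwise $J=\infty$.

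Let $\tilde P$ be the law under which packets are received with probability $\tilde q=1-\epsilon e^\theta$. Its likelihood ratio to the true law at time $\tau$ is $e^{\theta\tau-\Lambda N(\tau)}$. With $\tilde p=\tilde P(F)$, we get $\mu_1=e^{K\Lambda}\tilde p$ and
$$
\mu_0=\tilde{\mathbb E}\big[e^{\Lambda N(\tau)};F^c\big]\ge1-\tilde p+(e^\Lambda-1)\,\tilde P(F^c,\,Z_1=1).
$$
This has two consequences. First, $1-\mu_0\le\tilde p$, so $\mathbb Ee^{\theta L}\ge e^{K\Lambda}$. Second, $\tilde P(F^c,Z_1=1)\ge\tilde q-\tilde p$, so $\mu_0<1$ forces
$$
\tilde p\ge(1-e^{-\Lambda})\tilde q=(e^\theta-1)e^{-\Lambda}.
$$
Hence $\mathbb Ee^{\theta S'}\ge(e^\theta-1)e^{(K-1)\Lambda}$.

By Jensen's inequality, $\theta\,\mathbb EL\le\ln\mathbb Ee^{\theta L}$. Since $(x-1)/\ln x$ is increasing,
$$
\frac{\mathbb Ee^{\theta L}-1}{\mathbb EL}\ge\frac{e^{K\Lambda}-1}{a_1K}.
$$
Substituting in (5) proves the theorem. ∎

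### B. AoI with Checkpoint Policies

A slow update is charged twice. It raises the age while it is being sent, and it leaves a large age behind when it is delivered. Dropping it avoids the second charge but increases the first. This trade is favorable only while the monitor's age is small.

Let $d_k=\lceil a_kK\rceil$ for $k\in[m]$, and let $d_0=\infty$. The *$m$-checkpoint policy* is defined as follows.

> Suppose that at time $t$ the current attempt has lasted $\eta\ge1$ slots and has had $j<K$ receptions. Drop it if $\Delta(t)=d_k$ and $\eta>a_kj$ for some $k\in[m]$. Otherwise continue.

For $m=0$ the policy never drops. The proof below shows that checkpoint $k$ reduces an exponential moment of order $\theta_{k-1}$ to one of the smaller order $\theta_k$.

**Theorem 2.** *Let $m\ge0$, and suppose that $d_1>\dots>d_m$. The $m$-checkpoint policy satisfies*
$$
J\le\frac{e^{m\theta}\,((m+1)!)^2}{e^\theta-1}\,\exp\big(K(2\Lambda(\theta)-\Gamma_m)\big).
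$$

*Proof.* Fix a horizon $T$. All sums over $i$ range over the attempts that start before time $T$, of which there are at most $T$. Let $A_i\ge1$ be the monitor's age at the start of attempt $i$. The first attempt has $A_1=1$.

Given the past, the erasures after the start of an attempt are i.i.d. We define $N(\eta)$ and $S$ from these erasures, whether or not the attempt is dropped. The next attempt starts at age $S$ after a delivery, and at age $d_j>A_i$ after a drop at checkpoint $j$.

For $0\le k\le m$, define
$$
M_k=\mathbb E\sum_i e^{\theta_k(A_i-a_{k+1}K)}\,\mathbf 1\{A_i<d_k\}.
$$
The penalty accumulated during attempt $i$ is at most $e^{\theta(A_i+S)}/(e^\theta-1)$. Since $\mathbb Ee^{\theta S}=e^{K\Lambda(\theta)}=e^{\theta a_1K}$,
$$
\sum_{t<T}\mathbb Ee^{\theta\Delta(t)}\le\frac{e^{2K\Lambda(\theta)}}{e^\theta-1}\,M_0. \tag{6}
$$

An attempt counted in $M_m$ is either the first one or follows a delivery. The first contributes at most $1$. By Lemma 2(a), each attempt that starts before time $T-1$ contributes at most $1$ in expectation through its successor. Hence
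$$
M_m\le T. \tag{7}
$$

Now fix $k\in[m]$. Call attempt $i$ *early* if $A_i<d_k$, and *late* otherwise. The first attempt is early. Put
$$
R=\mathbb E\sum_{i\text{ early}}e^{\theta_k(A_i-a_kK)}=e^{-K\gamma_k}M_k.
$$

We first bound the expected number $\ell$ of late attempts. They arise in three ways.

- *After a delivery with $S\ge d_k$.* By Lemma 2(b), the expected number of these is at most $Te^{-K\theta_ka_k}$.
- *After an early attempt is dropped at a checkpoint $j\le k$.* If that attempt started at age $A$, Lemma 2(c) bounds the probability by $\sum_{j\le k}e^{-\theta_j(d_j-A)}\le k\,e^{\theta_k(A-a_kK)}$. The expected number of these is at most $kR$.
- *After a late attempt is dropped.* This can happen at most $k-1$ times in a row, because only the checkpoints $k-1,\dots,1$ remain.

Therefore
$$
\ell\le k^2R+kTe^{-K\theta_ka_k}. \tag{8}
$$

Next we split $M_{k-1}$ into three parts.

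*Early attempts.* Here $A_i<a_kK$. Since $\theta_{k-1}>\theta_k$, these contribute at most $R$.

*Late attempts with a late predecessor.* Only starting ages below $d_{k-1}$ are counted, so the predecessor ended in a delivery. By Lemma 2(a), these contribute at most $\ell$.

*Late attempts with an early predecessor.* Let the predecessor start at age $A$, and put $\eta=d_k-A$. Either it was dropped at checkpoint $k$, or it was delivered with $S\ge d_k>\eta$. In the first case $\eta>a_kN(\eta)$, and the successor's term is $e^{\theta_{k-1}(d_k-a_kK)}\le e^\theta$. In the second case the predecessor passed checkpoint $k$, so $\eta\le a_kN(\eta)$ and $N(\eta)<K$. Conditioning on $N(\eta)$ and using Lemma 2(a) and (c), we bound the expected term by
$$
e^\theta\,\mathbb E\min\{1,e^{\theta_{k-1}(\eta-a_kN(\eta))}\}\le e^\theta e^{-\theta_k\eta}\le e^\theta e^{\theta_k(A-a_kK)}.
$$
These attempts contribute at most $e^\theta R$.

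Adding the three parts and using (8) gives
$$
M_{k-1}\le(1+e^\theta+k^2)\,e^{-K\gamma_k}M_k+kTe^{-K\theta_ka_k}.
$$
We have $\theta_ka_k\ge\Gamma_m-\Gamma_{k-1}$ and $1+e^\theta+k^2+k\le e^\theta(k+1)^2$. Downward induction from (7) therefore yields
$$
M_k\le T\,e^{-K(\Gamma_m-\Gamma_k)}\prod_{j=k+1}^m e^\theta(j+1)^2 .
$$
Take $k=0$ and apply (6). ∎

**Corollary 1.** *Fix $\epsilon$ and $\theta$. Let $m=m(K)$ be the least $m\ge1$ with $K(a_m-a_{m+1})<1$. As $K\to\infty$, we have $m=O(\log\log K)$, and the $m$-checkpoint policy satisfies*
$$
J\le K^{o(1)}e^{K\Psi(\theta)}.
$$

*Proof.* The choice of $m$ makes $d_1,\dots,d_m$ distinct. By (4), $a_k-1/q$ decays doubly exponentially. So $m=O(\log\log K)$, and the prefactor in Theorem 2 is $K^{o(1)}$.

Also $m\to\infty$, so (4) gives $a_{m+1}-1/q\le a_m-a_{m+1}<1/K$ for large $K$. Hence $K(\Gamma-\Gamma_m)\le K\theta(a_{m+1}-1/q)\le\theta$. ∎

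*Remark 1.* For $\epsilon=1/2$ and $\theta=0.6$, one finds $\Lambda(\theta)\approx2.327$, $a_1\approx3.878$, $\gamma_1\approx0.2126$ and $\gamma_2\approx0.0003$. At $K=100$, Theorems 1 and 2 show that a single checkpoint beats every age-blind policy by a factor of more than $10^4$ in $J$.

## IV. Minimizing Exponential Age of Information

We now show that no code has a smaller exponent. A general code does not assign packets to updates, so we first define how much of each update it has conveyed. Our bounds will be uniform over deterministic codes. We may therefore condition on $\omega$ and assume that the code is deterministic.

### A. Progress of an Update under an Arbitrary Code

Fix an erasure pattern $z$ up to a time $t_1$. Then $Y^t$ is a function of $W_{<t}$ for $t\le t_1$. Let $P_z$ be the resulting joint law of updates and outputs. Evaluating probabilities at the realized values, define
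$$
h_s(t)=-\log_QP_z(Y^t\mid W_{<s}),\qquad h_s(t,t')=h_s(t')-h_s(t).
$$
Thus $h_s$ measures, in packets, the received information about updates generated at time $s$ or later. It is nondecreasing in $t$ and vanishes for $t\le s$. The value $h_s(t)$ depends on $z$ only through its first $t$ entries.

The *progress* of update $s$ is
$$
x_s(t)=h_s(t)-h_{s+1}(t)=K+\log_QP_z(W_s\mid Y^t,W_{<s}),
$$
where the second equality is Bayes' rule. It follows that
$$
x_s(t)\le\min\{K,h_s(t)\},\qquad x_s(t)=K\ \text{ if update $s$ is known at time $t$}. \tag{9}
$$
Let $N(t,t')$ be the number of receptions in slots $t+1,\dots,t'$.

**Lemma 3.** *Let $t_0\le t_1$ and $n>0$. With $P_z$-probability at least $1-2(t_1-t_0+1)^4\,2^{-n}$, the following hold for all $s\le s'$ and $t\le t'$ in $[t_0,t_1]$:*
$$
h_s(t,t')\le N(t,t')+n, \tag{10}
$$
$$
h_{s'}(t,t')\le h_s(t,t')+n. \tag{11}
$$

*Proof.* Let $U=(Y_{t+1},\dots,Y_{t'})$, so that $Q^{-h_s(t,t')}=P_z(U\mid Y^t,W_{<s})$. The string $U$ takes at most $Q^{N(t,t')}$ values. Hence $\mathbb E\,Q^{h_s(t,t')}\le Q^{N(t,t')}$. Conditioning on $(Y^t,W_{<s'})$ gives
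$$
\mathbb E\,Q^{h_{s'}(t,t')-h_s(t,t')}=\mathbb E\,\frac{P_z(U\mid Y^t,W_{<s})}{P_z(U\mid Y^t,W_{<s'})}\le1.
$$
By Markov's inequality, each instance of (10) or (11) fails with probability at most $Q^{-n}\le2^{-n}$. A union bound completes the proof. ∎

### B. A Lower Bound for All Codes

We construct erasure patterns that produce a large age and are not too unlikely. The construction runs through stages $k=m,\dots,1$. After stage $k$, every update will have aged by at least about $a_k$ slots per packet of progress. Stage $k$ costs a factor of about $e^{-K\gamma_k}$ in probability, whatever the code does.

Fix $m\ge1$, $\delta\in(0,1)$ and a starting time $t_0$, and put $n=\lceil\delta K\rceil$. In this subsection, constants in $O(n)$ depend only on $\epsilon$, $\theta$ and $m$.

A *block of type $a$* is a random erasure pattern in which each slot is received independently with probability $1/a$, stopped at the $n$-th reception. We use the types $1/q$ and $b_0$, together with $a_k$ and $b_k$ for $k\in[m]$. All of them lie in $[1/q,b_0]$. Let
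$$
B=\Big\lceil\frac{2b_0}\delta\Big\rceil+\Big\lceil\frac2\delta\Big\rceil+\sum_{k=1}^m\Big\lceil\frac{a_k-a_{k+1}}{\delta(b_k-a_{k+1})}\Big\rceil .
$$
A *word* $v$ is a sequence of at most $B$ types. Its *cost* is
$$
c(v)=n\sum_j\Lambda^*(v_j).
$$
The set $\mathcal V$ of words does not depend on $K$.

Draw the updates and the first $t_0$ erasure variables from their true laws. Independently, draw one block for each position $j\in[B]$ and each type. A word $v$ then defines a pattern $z(v)$: after time $t_0$, append the block of position $j$ and type $v_j$, for $j=1,2,\dots$ in turn. Let $t_v$ be the time at which this pattern ends. For each fixed $v$, the pattern $z(v)$ is independent of the updates.

Call a block of type $a$ *typical* if its length is within $n/B$ of its mean $an$. If all blocks of a word are typical, any collection of them has total length within $n$ of its mean. In particular, each has length $O(n)$, and
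$$
t_v\le t_0+H,\qquad H=\lceil(Bb_0+1)n\rceil .
$$

Let $\mathcal G$ be the event that all drawn blocks are typical and that, for every word $v$, inequalities (10) and (11) hold on $[t_0,t_v]$ under the pattern $z(v)$. The weak law of large numbers, Lemma 3 and a union bound over $\mathcal V$ show that $\Pr(\mathcal G)\to1$ as $K\to\infty$. The convergence is uniform in the code, in $Q$ and in $t_0$.

Write $\bar\Delta(t)=\min\{\Delta(t),t-t_0\}$.

**Lemma 4.** *On $\mathcal G$ there is a word $v$ such that, under the pattern $z(v)$,*
$$
\theta\bar\Delta(t_v)-c(v)\ge K\big(\Psi(\theta)-\theta(a_{m+1}-1/q)\big)-O(n). \tag{12}
$$

*Proof.* Fix an outcome in $\mathcal G$. We build $v$ one block at a time. By causality, appending a block does not change any earlier value of $h_s$ or $u$.

Say that time $\tau$ has *pace $a$ with slack $\rho$* if
$$
\tau-s\ge a\,x_s(\tau)-\rho\qquad\text{for all }s\in[t_0,\tau].
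$$

**Initial stage.** Begin with $\lceil2b_0K/n\rceil$ blocks of type $1/q$. They cost nothing, and they end at a time $\tau\ge t_0+2b_0K$. By (9), (10) and typicality, for $s\in[t_0,\tau]$,
$$
x_s(\tau)\le h_s(s,\tau)\le N(s,\tau)+n\le q(\tau-s)+O(n).
$$
Since also $x_s(\tau)\le K$, time $\tau$ has pace $a_{m+1}$ with slack $(a_{m+1}-1/q)K+O(n)$.

**Stage $k$, for $k=m,\dots,1$.** Suppose that the stage starts at a time $\tau$ with pace $a_{k+1}$ and slack $\rho$. We will reach a time $\tau'$ with pace $a_k$ and slack $\rho+O(n)$, at cost $K\gamma_k+O(n)$.

Call blocks of type $a_k$ *slow* and blocks of type $b_k$ *fast*. At a block boundary $t\ge\tau$, let $\sigma(t)$ and $\phi(t)$ be the numbers of receptions since $\tau$ in slow and in fast blocks. Let $\nu(t)=h_\tau(t)$ be the information received about updates generated in this stage. End the stage as soon as
$$
a_k\,\sigma(t)+(b_k-a_{k+1})\,\phi(t)\ge(a_k-a_{k+1})K. \tag{13}
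$$
Until then, append a slow block if $\nu(t)>\sigma(t)$, and a fast block otherwise.

Each block adds at least $(b_k-a_{k+1})n$ to the left side of (13). So the stage uses no more blocks than $B$ allots to it. By (3), its cost is exactly $\theta_k$ times the final value of that left side. The cost is therefore $K\gamma_k+O(n)$.

We claim that at every block boundary of the stage,
$$
-n\le\nu(t)-\sigma(t)\le2n. \tag{14}
$$
The lower bound holds because $\nu$ is nondecreasing, while $\sigma$ grows, by $n$, only when $\sigma<\nu$. For the upper bound, let $t^-\le t$ be the last boundary with $\nu(t^-)\le\sigma(t^-)$. It exists because $\nu(\tau)=\sigma(\tau)=0$. At most one block between $t^-$ and $t$ is fast. So (10) gives
$$
\nu(t)-\nu(t^-)\le N(t^-,t)+n\le\sigma(t)-\sigma(t^-)+2n,
$$
which proves (14).

We now check the pace at the end $\tau'$ of the stage. Write $\sigma=\sigma(\tau')$ and $\phi=\phi(\tau')$.

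*Updates with $t_0\le s<\tau$.* By (10), $h_s(\tau,\tau')\le\sigma+\phi+n$. By (11) and (14),
$$
h_{s+1}(\tau,\tau')\ge\nu(\tau')-n\ge\sigma-2n.
$$
Subtracting gives $x_s(\tau')\le x_s(\tau)+\phi+3n$. On the other hand, typicality and (13) give
$$
\tau'-\tau\ge a_k\sigma+b_k\phi-n\ge(a_k-a_{k+1})K+a_{k+1}\phi-n.
$$
Adding the pace inequality at time $\tau$, we obtain
$$
\begin{aligned}
\tau'-s&\ge a_{k+1}\,x_s(\tau')+(a_k-a_{k+1})K-\rho-O(n)\\
&\ge a_k\,x_s(\tau')-\rho-O(n).
\end{aligned}
$$
The last step uses $x_s(\tau')\le K$.

*Updates with $\tau\le s\le\tau'$.* Let $t$ be the last block boundary with $t\le s$. By (9), (11) and (14),
$$
x_s(\tau')\le h_s(t,\tau')\le\nu(\tau')-\nu(t)+n\le\sigma-\sigma(t)+4n.
$$
By typicality, $\tau'-t\ge a_k(\sigma-\sigma(t))-n$ and $s-t=O(n)$. Hence $\tau'-s\ge a_kx_s(\tau')-O(n)$.

This completes stage $k$.

**Final stage.** We have now reached a time $\tau$ with pace $a_1$ and slack
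$$
\rho=(a_{m+1}-1/q)K+O(n).
$$
The cost so far is $K\Gamma_m+O(n)$.

Append $j_{\max}=\lceil2K/n\rceil$ blocks of type $b_0$, with boundaries $\tau=\tau_0<\tau_1<\cdots$. Let $j\le j_{\max}$ be the largest index with $u(\tau_j)<\tau$. It exists because $u(\tau)<\tau$. Let $v$ be the word that ends at $\tau_j$, and put $s=\max\{u(\tau_j),t_0\}$.

We have $\bar\Delta(\tau_j)=\tau_j-s$ and $\tau_j-\tau\ge jnb_0-n$. Since $\Lambda^*(b_0)=\theta b_0-\Lambda(\theta)$,
$$
\theta\bar\Delta(\tau_j)-jn\Lambda^*(b_0)\ge\theta(\tau-s)+jn\Lambda(\theta)-\theta n. \tag{15}
$$
We claim that the right side is at least $2K\Lambda(\theta)-\theta\rho-O(n)$.

If $j=j_{\max}$, the claim follows from $jn\ge2K$. If $s=t_0$, it follows from $\theta(\tau-t_0)\ge2\theta b_0K\ge2K\Lambda(\theta)$.

In the remaining case, put $\tau'=\tau_{j+1}$ and $s'=u(\tau')\ge\tau$. Both $s$ and $s'$ are known at time $\tau'$. By (11) and (9),
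$$
h_{s+1}(\tau,\tau')\ge h_{s'}(\tau,\tau')-n=h_{s'}(\tau')-n\ge K-n.
$$
By (10), $h_s(\tau,\tau')\le(j+2)n$. Therefore
$$
K-x_s(\tau)=h_s(\tau,\tau')-h_{s+1}(\tau,\tau')\le(j+3)n-K,
$$
that is, $jn\ge2K-x_s(\tau)-3n$. The pace at $\tau$ and the identity $\theta a_1=\Lambda(\theta)$ give
$$
\theta(\tau-s)\ge\Lambda(\theta)\,x_s(\tau)-\theta\rho .
$$
When these two bounds are inserted in (15), the terms in $x_s(\tau)$ cancel, and the claim follows.

Subtracting the earlier cost and using $\Gamma_m\le\Gamma$ gives (12). ∎

The word in Lemma 4 depends on the updates. This causes no difficulty, because the number of words is bounded independently of $K$.

**Theorem 3.** *For every $\xi>0$ there are integers $C$ and $K_0$, depending only on $\epsilon,\theta,\xi$, such that for $K\ge K_0$ every code over every alphabet satisfies*
$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,e^{\theta\min\{\Delta(t),\,CK\}}\ \ge\ e^{K(\Psi(\theta)-\xi)}.
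$$

*Proof.* Let $\Phi$ denote the right side of (12), which is deterministic. Choose first $m$ large and then $\delta$ small, so that $\Phi-\theta n\ge K(\Psi(\theta)-\xi/2)$ for all large $K$. Choose $C$ with $H\le CK$.

Let $E_v$ be the event that the blocks of $v$ are typical and that (12) holds for $v$. This event is determined by the updates and $z(v)$. For large $K$ we have $\Pr(\mathcal G)\ge1/2$. By Lemma 4, some fixed word $v$ then has
$$
\Pr(E_v)\ge\frac1{2|\mathcal V|}.
$$

We now return to the true channel. For a type $a$, let $\lambda\in[0,\theta]$ solve $\Lambda'(\lambda)=a$, so that $1/a=1-\epsilon e^\lambda$. Consider a block of length $l$. Its probability under the true channel is $e^{-\lambda l+n\Lambda(\lambda)}$ times its probability as a block of type $a$. For a typical block, this factor is at least $e^{-n\Lambda^*(a)-\theta n/B}$. On $E_v$, the likelihood ratio of the whole pattern is thus at least $e^{-c(v)-\theta n}$.

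Under the true channel, let $t^*$ be the time of the $n|v|$-th reception after $t_0$, where $|v|$ is the length of $v$. The change of measure and (12) give
$$
\sum_{t=t_0}^{t_0+H}\mathbb E\,e^{\theta\min\{\Delta(t),CK\}}
\ge\mathbb E\big[e^{\theta\bar\Delta(t^*)};\,t^*\le t_0+H\big]
\ge\frac{e^{\Phi-\theta n}}{2|\mathcal V|}.
$$
The resulting bound on the sum holds for every $t_0$ and every deterministic code. Average it over $\omega$ and over disjoint windows of $H+1$ times. For large $K$, the factor $2|\mathcal V|(H+1)$ is less than $e^{K\xi/2}$. ∎

### C. The Optimal Exponent

**Theorem 4.** *Fix $0<\epsilon<1$ and $0<\theta<\ln(1/\epsilon)$. In the model of Section II, with any alphabet sizes $Q=Q(K)\ge2$,*
$$
\lim_{K\to\infty}\frac1K\ln J_K^*=\Psi(\theta),
$$
*where $\Psi$ is given by (1) and (2). The policy of Corollary 1 attains this limit. For the infimum over age-blind policies, the limit is $2\Lambda(\theta)$. The two exponents satisfy*
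$$
\Lambda(\theta)+\theta/q<\Psi(\theta)<2\Lambda(\theta). \tag{16}
$$
*At the two ends of the range of $\theta$,*
$$
2\Lambda(\theta)-\Psi(\theta)\sim\frac{\epsilon^2\theta^3}{16q^3}\quad(\theta\to0),\qquad
\frac{2\Lambda(\theta)}{\Psi(\theta)}\to2\quad\Big(\theta\to\ln\frac1\epsilon\Big). \tag{17}
$$

*Proof.* The limit for all codes follows from Corollary 1 and Theorem 3. The limit for age-blind policies follows from Theorem 1 and from Theorem 2 with $m=0$.

By Lemma 1,
$$
0<\theta_1(a_1-a_2)\le\Gamma\le\theta_1(a_1-1/q)<\Lambda(\theta)-\theta/q .
$$
This gives (16). Together with (4), it also gives the first relation in (17).

Now let $\theta\to\ln(1/\epsilon)$. Then $a_1\to\infty$ and $\theta_1\to\ln(1/\epsilon)$. With $r=1/a_1$,
$$
\ln\frac1\epsilon-\theta_1=r\ln\frac1r+O(r)\ge r
$$
for small $r$. Hence $\Lambda(\theta_1)\le\ln a_1+O(1)$, and so $a_2=O(\ln a_1)$. It follows that $\Gamma\sim\theta a_1=\Lambda(\theta)$, which is the second relation. ∎

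*Remark 2.* As $\theta\to0$, the ratio $\Psi(\theta)/\theta$ tends to $2/q$, the typical peak age per packet. By (17), the gain from dropping is only of third order there. This is consistent with the small gains seen for mean ages in [6]. At the other end of the range, the optimal exponent approaches $\Lambda(\theta)$ in ratio, which is the exponent of a single transmission time.

### D. Age Violation Guarantees

Let
$$
V(x)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr(\Delta(t)\ge x)
$$
be the long-run frequency of ages at least $x$.

**Corollary 2.** *Fix $0<\epsilon<1$.*

*(a) Fix $0<\theta<\ln(1/\epsilon)$ and $\alpha>0$, and consider the guarantee*
$$
V(x)\le e^{-\theta(x-\alpha K)}\quad\text{for all }x\ge0 .
$$
*If $\alpha>\Psi(\theta)/\theta$, the policy of Corollary 1 meets it for all large $K$. If $\alpha<\Psi(\theta)/\theta$, then for all large $K$ no code meets it.*

*(b) Fix $\beta>2/q$, and let $\theta$ solve $\Lambda'(\theta)=\beta/2$. Under the policy of Corollary 1 for this $\theta$, the frequency $V(\beta K)$ is at most $e^{-K\Gamma+o(K)}$ times its value under never dropping.*

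*Proof.* (a) Markov's inequality gives $V(x)\le Je^{-\theta x}$, so the first claim follows from Corollary 1. For the second, note that
$$
e^{\theta\min\{\Delta,CK\}}\le\sum_{x=0}^{CK}e^{\theta x}\,\mathbf 1\{\Delta\ge x\}.
$$
The guarantee would therefore bound the left side in Theorem 3 by $(CK+1)e^{\theta\alpha K}$. For $\xi<\Psi(\theta)-\theta\alpha$ and large $K$, this contradicts that theorem.

(b) Under never dropping, a cycle between deliveries has mean length $K/q$. Its largest age is $S'+S-1$, where $S'$ and $S$ are independent transmission times. By Cramér's theorem,
$$
V(\beta K)\ge\frac qK\Pr(S'+S-1\ge\beta K)=e^{-2K\Lambda^*(\beta/2)+o(K)}.
$$
Our choice of $\theta$ gives $\theta\beta-2\Lambda(\theta)=2\Lambda^*(\beta/2)$. So the checkpoint policy has
$$
V(\beta K)\le Je^{-\theta\beta K}\le e^{-2K\Lambda^*(\beta/2)-K\Gamma+o(K)}.\qquad∎
$$

## V. Conclusion

For independent uniform updates recovered without error, we found the exact growth rate in $K$ of the minimum exponential AoI over a memoryless erasure channel with feedback. Dropping at a few checkpoints of the monitor's age attains it. Resuming, interleaving and coding across updates cannot improve the rate, and age-blind dropping cannot reach it.

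Two questions remain open. The lower bound identifies $\ln J_K^*$ only up to $o(K)$. Also, Corollary 2 determines the best exponential bound on the whole tail, but it does not determine the best exponent at one prescribed deadline.
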